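# Sharp minimax regret of linear contextual bandits with paid observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case regret of linear contextual bandits with paid observations, including its leading constant. With $K$ arms, dimension $d$, price $c$ and horizon $T$, it equals
$$(1+o(1))\,(\gamma\,cKd\log K)^{1/3}T^{2/3},$$
where $\gamma=9/2$ for stochastic losses, $\gamma=81/8$ against an oblivious adversary, and $\gamma=27/2$ against an adaptive adversary. The limits are $T\to\infty$ and then $K\to\infty$, with $d\ge(\log K)^{11}$. The main case is the oblivious one. We reduce it to a game about the timing of purchases and solve that game in closed form. The resulting algorithm buys feedback in heavy-tailed random bursts. We also prove that no algorithm attains the stochastic and the oblivious constants simultaneously.

## 1 Introduction

A learner that pays for feedback must decide how much to buy and when to buy it. If losses are stationary, early observations are the most useful. If an adversary controls the losses, old observations can become irrelevant, and purchases must continue. Existing adversarial algorithms buy a steady flow of observations, at a rate that balances their price against the variance of the loss estimates.

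Baudry, Boyer and Rebeschini (2025) study this problem with i.i.d. contexts and linear losses. Against an oblivious adversary, who fixes the loss parameters in advance, they obtain a leading term $O((cKd\log K)^{1/3}T^{2/3})$ and a lower bound $\Omega((cKd)^{1/3}T^{2/3})$. Bounds of this precision do not tell us whether steady purchasing is optimal, or whether adversarial losses are harder than stochastic ones in the worst case. We answer both questions by computing the leading term exactly.

**Outline and contributions.** Our main result is that the minimax regret in the oblivious model is
$$(1+o(1))\left(\tfrac{81}{8}\,cKd\log K\right)^{1/3}T^{2/3}$$
for the worst context distribution (Theorems 4.1 and 4.4). In particular, the factor $\log K$ is necessary. The same theorems give the constants for stochastic and adaptive environments.

The three constants are distinct. Hence no analysis that remains valid against adaptive adversaries can give the oblivious value. This includes the usual stability–penalty argument with conditionally unbiased estimates.

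Our algorithm monitors a small random set of arms closely, and screens the others for an advantage over that set. The screening budget is released in bursts of all sizes, following an explicit Poisson construction.

For best-of-both-worlds (BoBW) learning, we show that the two worst-case optima are incompatible (Theorem 4.5). Polylogarithmic gap-dependent regret remains compatible with the sharp oblivious constant (Proposition 4.6).

Section 2 defines the model, Section 3 presents the algorithms, Section 4 states the results, and Section 5 discusses them. The appendices contain complete proofs.

### 1.1 Detailed literature review

**Linear contextual bandits.** Neu and Olkhovskaya (2020) introduced the model with i.i.d. contexts and adversarial linear losses, allowing an adaptive adversary. We use their context-by-context regret decomposition and their type of estimator. Our adaptive upper bound is their exponential-weights argument with the constants tracked.

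**Bandits with paid observations.** Seldin et al. (2014) introduced the non-contextual problem and identified the $T^{2/3}$ rate. Related models include label-efficient prediction (Cesa-Bianchi et al., 2005) and costly reward observations (Tucker et al., 2023). BoBW guarantees are due to Tsuchiya and Ito (2024) without contexts and to Baudry et al. (2025) with contexts. None of these results identifies a leading constant.

**Sharp constants and the power of the adversary.** For prediction with expert advice, the sharp constant is known in the same order of limits as ours (Cesa-Bianchi et al., 1997). There, independent coin flips are already a worst case. Under partial monitoring, Lattimore (2022) characterizes the exponent of the minimax regret, and Bayraktar et al. (2022) derive bounds from partial differential equations. Separations between oblivious and adaptive adversaries are known for other objectives, such as simultaneous static and dynamic regret (Qian and Wei, 2026). We know of no earlier sharp constant for a $T^{2/3}$ problem with an oblivious adversary.

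**Borrowed ideas.** Subsampling arms is standard when good arms are numerous (Katz-Samuels and Jamieson, 2020). Our jump measure belongs to the stable-beta family of Teh and Görür (2009). The hard instances resemble sparse superposition codes (Joseph and Barron, 2012) and rely on an all-or-nothing recovery threshold (Reeves et al., 2019). Mixing signal strengths to make a payoff linear is a familiar device in Lotto games (Hart, 2008).

## 2 Problem Definition

**Interaction protocol.** In each round $t\le T$, a fresh context $X_t\sim\mathcal D$ in $\mathbb R^d$ is shown to the learner. The learner plays an arm $A_t\in[K]$, selects a set $O_t\subseteq[K]$, pays $c|O_t|$, and sees $Y_t(a)$ for $a\in O_t$. The history $\mathcal H_t$ records contexts, actions, observation sets and feedback. We call the learner's private randomness its seed.

**Linear losses and environment regimes.** The mean loss of arm $a$ is $\langle x,\theta_{t,a}\rangle$. We work with the gain $g_t(x,a)=-\langle x,\theta_{t,a}\rangle$. Given $\mathcal H_{t-1}$ and $X_t$, the feedback vector lies in $[-1,1]^K$, has these mean losses, and is independent of the seed. There are three regimes:

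- *Stochastic* (sto): $\theta_{t,a}$ is a fixed vector $\theta_a$.
- *Oblivious* (obl): the sequence $(\theta_{t,a})$ is arbitrary and fixed in advance. This is the adversarial model of Baudry et al. (2025).
- *Adaptive* (ada): $\theta_{t,a}$ may depend on $\mathcal H_{t-1}$.

**Assumptions.** The price $c>0$, the horizon and $\mathcal D$ are known. The support of $\mathcal D$ is bounded and $\Sigma=\mathbb E[XX^\top]\succ0$. Write $L(x)=x^\top\Sigma^{-1}x$, so that $\mathbb EL(X)=d$. Let $B_\star$ be the supremum of $L$ on the support.

**Regret.** The comparator is any policy $\pi$ mapping contexts to arms:
$$R_T=\sup_\pi\mathbb E\sum_{t=1}^T\big(g_t(X_t,\pi(X_t))-g_t(X_t,A_t)+c|O_t|\big).$$
For each regime $\bullet$, let $R_T^\bullet(\mathcal D)$ be the infimum over learners of the supremum of $R_T$ over that regime.

**Units and asymptotics.** Our units of regret, signal and observation probability are
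$$\mathsf R=(2cKd\log K)^{1/3}T^{2/3},\qquad \sigma=\mathsf R/T,\qquad p_\star=\sigma/(cK).$$
They satisfy
$$cKp_\star T=\mathsf R,\qquad p_\star T\sigma^2=2d\log K.\tag{1}$$
In these units the three constants are
$$\kappa_{\rm sto}=(9/4)^{1/3},\qquad\kappa_{\rm obl}=(81/16)^{1/3},\qquad\kappa_{\rm ada}=(27/4)^{1/3}.$$

The proofs first fix an accuracy $\eta\in(0,1/10]$, then take $K$ large, and finally take $T$ large. A term $o_K(1)$ is bounded by a function of $(\eta,K)$ that vanishes as $K\to\infty$. A term $o_T(1)$ vanishes as $T\to\infty$ with the other parameters fixed, uniformly over learners and environments.

## 3 Algorithms

### 3.1 Shared estimator and exponential-weights template

Our algorithms observe arm $a$ with a probability $p_{t,a}$ that does not depend on the context. We say that the arm is observed *at rate* $\beta$ if $p_{t,a}=\beta p_\star$. The gain estimate is
$$\widehat g_t(x,a)=-\frac{\mathbf 1\{a\in O_t\}}{p_{t,a}}\,x^\top\Sigma^{-1}X_tY_t(a).$$
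To act at a context $x\ne0$, we rescale it so that $L(x)=d$ and run a rule on the past estimates $\widehat g_s(x,\cdot)$. The action at $x=0$ is irrelevant.

Split the horizon into $J$ consecutive windows $W_1,\dots,W_J$ whose lengths differ by at most one. An *expert* is a predictable sequence of distributions over arms. Given $k$ experts whose arms are all observed at rate at least $\beta$, let $\mathrm{EW}(\beta)$ be exponential weights on their estimated gains, restarted in each window, with learning rate
$$\lambda=\sqrt{2J\beta p_\star\log k/(dT)}.$$

In the adaptive regime, we take $J=1$, observe every arm at rate $\beta=4^{-1/3}$, and run $\mathrm{EW}(\beta)$ over the arms.

### 3.2 Scout-and-Screen

A *schedule* is a random measure $\nu$ on $[0,1)$ whose total mass is bounded by a deterministic constant. It specifies when the learner spends.

**Algorithm 1 (Scout-and-Screen).** The inputs are $\eta$ and the law of $\nu$. Set $J=\lceil\eta^{-3}\rceil$.

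1. Draw $\nu$ and put $\nu_j=\nu([(j-1)/J,j/J))$. Independently, draw a uniform set $S$ of $\lceil\eta^3K/J\rceil$ arms, called *scouts*.
2. In window $j$, observe arm $a$ at rate $\eta+J\nu_j+J\eta^{-2}\mathbf 1\{a\in S\}$.
3. For a rescaled context $x$ and each completed window $k$, compute
$$\widehat\mu_k(a)=\frac1{\sigma|W_k|}\sum_{t\in W_k}\widehat g_t(x,a),\qquad \widehat\rho_k=\max_{a\in S}\widehat\mu_k(a)+2\eta.$$
The *shortlist* of $x$ for window $j$ is
$$\mathcal L_j=\Big\{a:\sum_{k<j}\nu_k\big(\widehat\mu_k(a)-\widehat\rho_k\big)_+^2\ge1\Big\}.$$
4. In window $j$, play according to a master $\mathrm{EW}(\eta)$ over three experts:
   - $\mathrm{EW}(J\eta^{-2})$ over the scouts;
   - $\mathrm{EW}(\eta)$ over all arms;
   - $\mathrm{EW}(\eta)$ over $\mathcal L_j$, or arm 1 if the shortlist is empty.

All observation probabilities are at most one for large $T$.

In each window, only a bounded expected number of arms beat the best scout. Screening looks for these exceptions. Once the comparator is shortlisted, competing with it is almost free, because the shortlist is small.

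### 3.3 Purchase schedules

Suppose the comparator beats the best scout by $\sigma f(s)$ at time $sT$. Screening detects it approximately when $\int_{[0,s]}f^2\,d\nu$ reaches one. This motivates the definitions
$$\operatorname{cost}(\nu)=\mathbb E\,\nu([0,1)),\qquad
\operatorname{miss}(\nu,f)=\int_0^1f(s)\,\mathbb P\Big(\int_{[0,s]}f^2\,d\nu<1\Big)ds.$$
Let $\operatorname{miss}_{\rm obl}(\nu)$ be the supremum over bounded measurable $f\ge0$. Let $\operatorname{miss}_{\rm sto}(\nu)$ be the supremum over constant $f\ge0$.

**Stochastic schedule.** Let $\nu^{\rm sto}$ be a single atom at time zero, of mass $\kappa_{\rm sto}U^2$, with $U$ uniform on $[0,1]$.

**Oblivious schedule.** Draw a Poisson process of points $(s,b)\in(0,1)^2$ with intensity
$$\frac{2\,ds}{3(1-s)}\,\mathcal N(db),\qquad \mathcal N(db)=\frac1\pi\,b^{-3/2}\sqrt{1-b}\;db.$$
Each point spends a fraction $b$ of a remaining budget
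$$w_s=\prod_{(s',b):\,s'\le s}(1-b).$$
At each point $(s,b)$, the schedule $\nu^{\rm obl}$ has an atom of mass
$$\kappa_{\rm obl}\,(1-s)^{2/3}\,w_{s-}\,b.\tag{2}$$

The exponent $3/2$ comes from $1/2$-stable random measures. For such a measure, the law of $\int f^2d\nu$ depends only on $\int f$. Detection then depends only on the accumulated regret, however the adversary spreads it over time. A stable measure has infinite expected mass, and (2) is a modification with finite cost.

## 4 Regret Analysis

### 4.1 Regret guarantees

**Theorem 4.1 (Upper bounds).** *For every $\varepsilon>0$ there is $K_0$ with the following property. For all $K\ge K_0$, $d\ge1$, $c>0$, every distribution $\mathcal D$ as in Section 2, and all sufficiently large $T$,*
$$R_T^\bullet(\mathcal D)\le(\kappa_\bullet+\varepsilon)\mathsf R,\qquad\bullet\in\{\mathrm{sto},\mathrm{obl},\mathrm{ada}\}.$$

The adaptive case is proved in Appendix A. The other two cases follow from the next two statements by taking $\eta$ small.

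**Proposition 4.2 (Reduction to scheduling).** *In regime $\bullet\in\{\mathrm{sto},\mathrm{obl}\}$, for large $T$, Scout-and-Screen satisfies*
$$R_T/\mathsf R\le\operatorname{cost}(\nu)+(1+\eta)\operatorname{miss}_\bullet(\nu)+8\eta+o_K(1).$$

**Lemma 4.3 (Values of the schedules).** *For $\bullet\in\{\mathrm{sto},\mathrm{obl}\}$,*
$$\operatorname{cost}(\nu^\bullet)=\tfrac13\kappa_\bullet,\qquad \operatorname{miss}_\bullet(\nu^\bullet)\le\tfrac23\kappa_\bullet.$$

*Proof sketch.* Before detection, the master competes with the scouts. In the window of detection, it competes with exponential weights over all arms. Afterwards it competes with the shortlist. Only the first period contributes to the leading term. Obliviousness makes the comparator's advantage independent of the schedule.

For the oblivious schedule, we use the square root of the ratio of missing information to remaining budget as a potential. The measure $\mathcal N$ makes its time-weighted drift pay for the current regret, whatever the value of $f$. Appendix B gives both proofs.

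### 4.2 Matching lower bounds

**Theorem 4.4 (Lower bounds).** *For every $\varepsilon>0$ there is $K_0$ with the following property. If $K\ge K_0$ and $d\ge(\log K)^{11}$, there is a finitely supported distribution $\mathcal D$ in dimension at most $d$ such that, for every $c>0$ and all sufficiently large $T$,*
$$R_T^\bullet(\mathcal D)\ge(\kappa_\bullet-\varepsilon)\mathsf R,\qquad\bullet\in\{\mathrm{sto},\mathrm{obl},\mathrm{ada}\}.$$

The bound covers learners whose purchases depend on the current context and on all earlier feedback.

*Proof sketch.* We use many nearly orthogonal contexts and plant a random good arm at each one. An observation gives a little information about many context–arm pairs. A planted pair stays hidden until about $\log K$ nats have been collected on it, and the learner cannot single it out for direct sampling before then.

Mixing signal strengths makes the return on information at most linear. An oblivious adversary then increases the signal like $(1-t/T)^{-1/3}$, so that no purchase saves more than its price. Appendix C gives the proof.

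### 4.3 Best-of-both-worlds consequences

**Theorem 4.5 (The two optima are incompatible).** *For every $\varepsilon>0$ there are $\delta>0$ and $K_0$ such that the following holds for $K\ge K_0$, on the distribution of Theorem 4.4, for all sufficiently large $T$. Any learner with regret at most $(\kappa_{\rm sto}+\delta)\mathsf R$ on every stochastic instance has regret at least*
$$\big(\kappa_{\rm obl}+\tfrac13\kappa_{\rm sto}-\varepsilon\big)\mathsf R$$
*on some oblivious instance.*

Here $\kappa_{\rm obl}+\kappa_{\rm sto}/3\approx2.154$, which exceeds even $\kappa_{\rm ada}\approx1.890$. Gap-dependent guarantees carry no such penalty.

**Proposition 4.6.** *If $\mathcal D$ has finite support, the oblivious bound of Theorem 4.1 is attained by an algorithm that also has regret $O(\log^2T)$ on every fixed stochastic instance with a unique best arm at each context.*

Both results are proved in Appendix D.

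## 5 Discussion and perspectives

### 5.1 Comparison of the guarantees

| Regime | Minimax regret divided by $(cKd\log K)^{1/3}T^{2/3}$ | An optimal way to buy |
|---|---|---|
| Stochastic | $(9/2)^{1/3}\approx1.651$ | One initial purchase of random size |
| Oblivious | $(81/8)^{1/3}\approx2.163$ | Heavy-tailed random bursts |
| Adaptive | $(27/2)^{1/3}\approx2.381$ | A constant rate |

Relative to an adaptive adversary, obliviousness is worth exactly a 25% discount on the price of feedback. Stationarity is worth a discount of two thirds.

All three optimal purchase rules ignore the contexts and the feedback. Context-dependent observation rules, such as the local rule of Baudry et al. (2025), therefore cannot improve the leading worst-case term in our regime. They may still help on particular distributions.

### 5.2 Perspectives

**Finite sizes.** Our error terms decay slowly in $K$, so Algorithm 1 is not intended for small problems. We have not optimized the exponent 11. We do not determine the oblivious constant for fixed $K$ or for each individual context distribution.

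**The full tradeoff.** Theorem 4.5 shows that the stochastic and oblivious worst cases have a nontrivial Pareto frontier. Its shape remains open.

## References

- D. Baudry, N. Boyer, P. Rebeschini (2025). Linear contextual bandits with paid observations. arXiv:2510.07424.
- E. Bayraktar, I. Ekren, X. Zhang (2022). A PDE approach for regret bounds under partial monitoring. arXiv:2209.01256.
- S. Bubeck, A. Slivkins (2012). The best of both worlds: stochastic and adversarial bandits. COLT.
- N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. Schapire, M. Warmuth (1997). How to use expert advice. J. ACM.
- N. Cesa-Bianchi, G. Lugosi, G. Stoltz (2005). Minimizing regret with label efficient prediction. IEEE Trans. Inf. Theory.
- S. Hart (2008). Discrete Colonel Blotto and General Lotto games. Int. J. Game Theory.
- A. Joseph, A. Barron (2012). Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. IEEE Trans. Inf. Theory.
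- J. Katz-Samuels, K. Jamieson (2020). The true sample complexity of identifying good arms. AISTATS.
- T. Lattimore (2022). Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. arXiv:2202.10997.
- G. Neu, J. Olkhovskaya (2020). Efficient and robust algorithms for adversarial linear contextual bandits. COLT.
- J. Qian, C.-Y. Wei (2026). Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418.
- G. Reeves, J. Xu, I. Zadik (2019). The all-or-nothing phenomenon in sparse linear regression. COLT.
- Y. Seldin, P. Bartlett, K. Crammer, Y. Abbasi-Yadkori (2014). Prediction with limited advice and multiarmed bandits with paid observations. ICML.
- S. Shalev-Shwartz, S. Ben-David (2014). *Understanding Machine Learning*. Cambridge University Press.
- Y. W. Teh, D. Görür (2009). Indian buffet processes with power-law behavior. NeurIPS.
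- T. Tsuchiya, S. Ito (2024). A simple and adaptive learning rate for FTRL in online learning with minimax regret of $\Theta(T^{2/3})$ and its application to best-of-both-worlds. NeurIPS.
- A. Tucker, C. Biddulph, C. Wang, T. Joachims (2023). Bandits with costly reward observations. UAI.

## Appendix A. Algorithm template and regret decomposition

Let $q_t(\cdot\mid x)$ be the action distribution and define
$$\operatorname{Reg}(x,u)=\mathbb E\sum_t\Big(g_t(x,u)-\sum_aq_t(a\mid x)g_t(x,a)\Big).$$
Since $X_t$ is fresh, the loss part of the regret against $\pi$ is $\int\operatorname{Reg}(x,\pi(x))\,\mathcal D(dx)$. For our algorithms, $\operatorname{Reg}(x,u)$ is positively homogeneous in $x$. Also $\mathbb E\sqrt{L(X)/d}\le1$. Hence
$$R_T\le\sup_{L(x)=d,\;u\in[K]}\operatorname{Reg}(x,u)_++c\,\mathbb E\sum_t|O_t|.\tag{A.1}$$

Throughout Appendices A and B, fix $x$ with $L(x)=d$ and omit it from the notation. Let $\mathbb E_t$ condition on the past, the schedule and the scouts. The definition of the estimator gives
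$$\mathbb E_t\widehat g_t(a)=g_t(a),\qquad \mathbb E_t\widehat g_t(a)^2\le\frac d{p_{t,a}},\qquad |\widehat g_t(a)|\le\frac{\sqrt{dB_\star}}{p_{t,a}}.\tag{A.2}$$

**Lemma A.1 (Exponential weights).** *Conditionally on the information at the start of a window, the expected regret of $\mathrm{EW}(\beta)$ in that window against any of its $k$ experts is at most*
$$(1+o_T(1))\,\mathsf R\sqrt{\frac{\log k}{J\beta\log K}}.$$

*Proof.* We have $\lambda|\widehat g_t(a)|=O(T^{-1/3})$. On this range, $e^y\le1+y+(1+o_T(1))y^2/2$. By Jensen's inequality and (A.2), each expert's estimated gain has second moment at most $d/(\beta p_\star)$. Telescoping the logarithm of the total weight bounds the expected regret by
$$\frac{\log k}\lambda+(1+o_T(1))\frac\lambda2\cdot\frac TJ\cdot\frac d{\beta p_\star}.$$
Substitute $\lambda$ and use (1). ∎

This lemma holds for adaptive adversaries. With $J=1$ and $k=K$, (A.1) gives $R_T/\mathsf R\le\beta+\beta^{-1/2}+o_T(1)$. At $\beta=4^{-1/3}$, this proves the adaptive case of Theorem 4.1.

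Define the true window averages $\mu_j(a)=(\sigma|W_j|)^{-1}\sum_{t\in W_j}g_t(a)$.

**Lemma A.2 (Estimation error).** *Condition on the schedule and the scouts. Suppose arm $a$ is observed at rate at least $\max\{\eta,Jv_j\}$ in window $j$, where the $v_j\ge0$ are bounded independently of $T$. For $K\ge3$, $z\in[0,4]$ and large $T$,*
$$\mathbb P\Big(\sum_jv_j(\widehat\mu_j(a)-\mu_j(a))^2\ge z\Big)\le2e^8(3\log K)^JK^{-z}.$$

*Proof.* Put $Z_j=\sqrt{2v_j\log K}\,(\widehat\mu_j(a)-\mu_j(a))$. For a unit vector $h\in\mathbb R^J$, the variable $\langle h,Z\rangle$ is a sum of martingale differences of size $O(T^{-1/3})$. By (1) and (A.2), their conditional variances sum to at most $1+o_T(1)$. The exponential Markov inequality therefore gives $\mathbb P(\langle h,Z\rangle\ge y)\le2e^{-y^2/2}$, for $y\ge0$ in any fixed bounded interval and large $T$.

Take a $(1/\log K)$-net of the unit sphere with at most $(3\log K)^J$ points. If $\|Z\|^2\ge2z\log K$, some net point satisfies
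$$\langle h,Z\rangle\ge(1-1/\log K)\sqrt{2z\log K}.$$
A union bound finishes the proof. ∎

## Appendix B. Analysis of Scout-and-Screen

### B.1 Proof of Proposition 4.2

**Observation cost.** By (1), the expected cost is at most $(\operatorname{cost}(\nu)+2\eta+o_K(1))\mathsf R$.

**Accuracy of the scouts.** Let $\rho_j=\max_{a\in S}\mu_j(a)$. Apply Lemma A.2 to each scout with $v_j=\eta^{-2}$ and $z=4$. Conditionally on $(\nu,S)$, the event
$$\mathcal E=\{\rho_j\le\widehat\rho_j\le\rho_j+4\eta\text{ for all }j\}$$
fails with probability $O_\eta(K^{-3}\log^JK)$.

**Size of the shortlist.** The $\mu_j(a)$ are deterministic and $S$ is uniform. Thus, for each $j$, the expected number of arms with $\mu_j(a)>\rho_j$ is at most $K/|S|\le J\eta^{-3}$.

Now consider an arm with $\mu_j(a)\le\rho_j$ for all $j$. On $\mathcal E$, it can be shortlisted only if $\sum_j\nu_j(\widehat\mu_j(a)-\mu_j(a))^2\ge1$. By Lemma A.2, this has probability $O_\eta(K^{-1}\log^JK)$. Consequently,
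$$\mathbb E|\mathcal L_j|=O_\eta(\log^JK).$$
By Lemma A.1 and Jensen's inequality, the expected regret of the third expert against a member of its shortlist is $o_K(1)\mathsf R$. The master's regret against each of its three experts is also $o_K(1)\mathsf R$ in every window.

**Detection of the comparator.** Fix an arm $u$ and define
$$f_j=(\mu_j(u)-\rho_j-4\eta)_+,\qquad
\tau=\min\Big\{j:\sum_{k\le j}\nu_kf_k^2\ge(1+\eta)^2\Big\},$$
with $\tau=J+1$ if there is no such $j$. The index $\tau$ is determined by $(\nu,S)$. Since the parameters are fixed in advance, $(f_j)$ is independent of $\nu$.

By Lemma A.2, with conditional probability $1-o_K(1)$, both $\mathcal E$ and $\sum_j\nu_j(\widehat\mu_j(u)-\mu_j(u))^2\le\eta^2$ hold. On this event,
$$f_k\le(\widehat\mu_k(u)-\widehat\rho_k)_++|\widehat\mu_k(u)-\mu_k(u)|.$$
The triangle inequality in the $\nu$-weighted Euclidean norm then gives $u\in\mathcal L_j$ for all $j>\tau$.

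**Summing over windows.** Apply Lemma A.1 conditionally on $(\nu,S)$. In units of $\mathsf R$, and up to factors $1+o_T(1)$:

- If $j<\tau$, the first expert has regret at most $(f_j+4\eta)/J+\eta/J$ against $u$.
- If $j=\tau$, the second expert has regret at most $(J\eta)^{-1/2}\le\eta$.
- If $j>\tau$, use the third expert when $u\in\mathcal L_j$ and the second otherwise. This choice is known at the start of the window. Its expected contribution is $o_K(1)$.

Since $J$ depends only on $\eta$,
$$\operatorname{Reg}(x,u)/\mathsf R\le(1+o_T(1))\,\mathbb E\Big[\frac1J\sum_{j<\tau}f_j\Big]+6\eta+o_K(1).$$
Let $f$ equal $f_j/(1+\eta)$ on $[(j-1)/J,j/J)$. Given $S$, the expectation on the right is at most $(1+\eta)\operatorname{miss}(\nu,f)$. In the stochastic regime, $f$ is constant. Inequality (A.1) completes the proof. ∎

### B.2 Proof of Lemma 4.3

**Stochastic schedule.** The cost is $\kappa_{\rm sto}/3$. For constant $f$,
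$$f\,\mathbb P(\kappa_{\rm sto}U^2f^2<1)\le\kappa_{\rm sto}^{-1/2}=\tfrac23\kappa_{\rm sto}.$$

**Cost of the oblivious schedule.** Write $\kappa=\kappa_{\rm obl}$, so that $\kappa^{3/2}=9/4$. The decrements $w_{s-}b$ sum to at most one, so the total mass is at most $\kappa$.

Since $\int b\,\mathcal N(db)=1/2$, the exponential formula for Poisson processes gives $\mathbb Ew_s=(1-s)^{1/3}$. The mean measure of $\nu$ therefore has density
$$\kappa(1-s)^{2/3}\cdot(1-s)^{1/3}\cdot\frac2{3(1-s)}\cdot\frac12=\frac\kappa3.$$

**A one-jump inequality.** For $z>0$ and $k\ge0$,
$$\frac1\pi\int_0^\infty b^{-3/2}\Big(z-\sqrt{(z^2-k^2b)_+}\Big)db=k.\tag{B.1}$$
This is clear for $k=0$. Otherwise, substitute $b=z^2v/k^2$ and integrate by parts to obtain $\frac k\pi\int_0^1(v(1-v))^{-1/2}dv=k$. It follows that
$$\begin{aligned}
\int_0^1\Bigg(\sqrt{\frac{(z^2-k^2b)_+}{1-b}}-z\Bigg)\mathcal N(db)
&\le\frac1\pi\int_0^\infty b^{-3/2}\Big(\sqrt{(z^2-k^2b)_+}-z\sqrt{(1-b)_+}\Big)db\\
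&=z-k.
\end{aligned}\tag{B.2}$$
The inequality adds a nonnegative integral over $b>1$. The equality uses (B.1) twice, once with $k=z$.

**The potential.** Fix a bounded $f\ge0$ and set
$$\zeta_s=\Big(1-\int_{[0,s]}f^2d\nu\Big)_+,\qquad Z_s=\sqrt{\zeta_s/w_s},\qquad k_s=\sqrt\kappa\,(1-s)^{1/3}f(s).$$
By (2), a Poisson point $(s,b)$ moves $Z_{s-}$ to $\sqrt{(Z_{s-}^2-k_s^2b)_+/(1-b)}$.

We check that the compensation formula applies on $[0,s]$, for $s<1$. The monotone processes $w^{-1/2}$ and $\sqrt\zeta$ change only through their jumps. For $\sqrt\zeta$, this follows by considering the Lipschitz function $\sqrt{\zeta\vee\epsilon}$ and letting $\epsilon\downarrow0$. Their product $Z$ also changes only through its jumps, and its total variation is at most $2w_s^{-1/2}$. This bound is integrable because $\int((1-b)^{-1/2}-1)\mathcal N(db)<\infty$.

Hence $\mathbb EZ_s$ is locally absolutely continuous. Zero is absorbing for $Z$, so (B.2) gives, for almost every $s$,
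$$\frac d{ds}\mathbb EZ_s\le\frac2{3(1-s)}\big(\mathbb EZ_s-k_s\mathbb P(Z_s>0)\big).$$
Equivalently,
$$\frac d{ds}\Big((1-s)^{2/3}\mathbb EZ_s\Big)\le-\frac23\sqrt\kappa\,f(s)\,\mathbb P(\zeta_s>0).$$
Integrating, and using $Z_0=1$ and $Z\ge0$, we obtain
$$\operatorname{miss}(\nu,f)\le\frac3{2\sqrt\kappa}=\frac23\kappa.\qquad∎$$

## Appendix C. Lower bounds

### C.1 The contexts and the prior

Let $m=\lceil\log^{10}K\rceil$. Replace $d$ by $m\lfloor d/m\rfloor$, which changes $\mathsf R$ by a factor $1-o_K(1)$. Put
$$N=m\lceil K/\log^6K\rceil,\qquad M=N/K\sim\log^4K.$$

Take the union of $N/m$ independent uniformly random orthonormal bases of $\mathbb R^m$. Two vectors from different bases satisfy $\mathbb P(|\langle x,x'\rangle|\ge y)\le2e^{-my^2/2}$. By a union bound, for large $K$ there is a realization in which every distinct pair has $m\langle x,x'\rangle^2\le6\log K$.

Place a copy of this configuration in each of $d/m$ orthogonal subspaces, called *blocks*. Let $\mathcal D$ be uniform on the resulting vectors $x_1,\dots,x_n$, where $n=KMd/m$. The numbers $G_{ki}=m\langle x_k,x_i\rangle^2\mathbf 1\{k\ne i\}$ vanish across blocks and satisfy
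$$0\le G_{ki}\le6\log K,\qquad\sum_iG_{ki}\le N.\tag{C.1}$$
The second bound is Parseval's identity, applied to each basis.

Draw independent uniform arms $u_1,\dots,u_n$ and set
$$\theta_{t,a}=-\sigma\sum_{i:\,u_i=a}f_{t,i,a}\,x_i.$$
The amplitudes $f_{t,i,a}$ are specified below. They lie in $[0,\bar f]$, where $\bar f$ depends only on $\eta$. They are functions of $\mathcal H_{t-1}$ and of auxiliary variables drawn independently of $(u_i)$.

Feedback consists of conditionally independent signs with the prescribed means. These means are $o_T(1)$, so the environment is valid for large $T$.

Let $\bar R$ be the prior average of the regret against the policy $x_i\mapsto u_i$. It suffices to bound $\bar R$ from below for every learner. Define the normalized costs
$$C_t=\frac{c|O_t|}{\mathsf R}=\frac{\sigma^2|O_t|}{2Kd\log K},\qquad C=\sum_tC_t.$$
The *indirect* and *direct* information on a pair $(i,a)$ are
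$$I_{i,a}(t)=\sum_{r\le t}f_{r,i,a}^2v_{r,i,a},\qquad
v_{r,i,a}=\frac{\sigma^2\langle X_r,x_i\rangle^2}{2\log K}\mathbf 1\{a\in O_r,\,X_r\ne x_i\},$$
$$D_{i,a}(t)=\frac{\sigma^2}{2\log K}\sum_{r\le t}f_{r,i,a}^2\mathbf 1\{a\in O_r,\,X_r=x_i\}.$$

### C.2 Planted arms stay hidden below the threshold

**Lemma C.1.** *For large $T$, every learner satisfies $\bar R/\mathsf R\ge\mathbb EC-o_K(1)$. If $\mathbb EC\le3$, then*
$$\frac{\bar R}{\mathsf R}\ge\mathbb E\Big[C+\frac1{nT}\sum_{t,i}f_{t,i,u_i}\mathbf 1\{I_{i,u_i}(t-1)\le1-\eta\}\Big]-o_K(1).\tag{C.2}$$

*Proof.* **Step 1: interference.** Let $H_i$ be the largest number of contexts in the block of $x_i$ assigned to a single arm. Each arm's count is binomial with mean $M$, so $\mathbb Ee^{H_i}\le Ke^{(e-1)M}$. Thus $\mathbb EH_i\le3M$ for large $K$.

The gain of arm $a$ at $x_i$ differs from $\sigma f_{t,i,a}\mathbf 1\{u_i=a\}$ by at most $\sigma\bar fH_i\sqrt{6\log K/m}$. This error has expectation $o_K(1)\sigma$. Let $a_t(i)$ be the arm the learner would play at $x_i$ in round $t$, given its seed and history. Then
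$$\frac{\bar R}{\mathsf R}\ge\mathbb EC+\frac1{nT}\sum_{t,i}\mathbb E\big[f_{t,i,u_i}\mathbf 1\{a_t(i)\ne u_i\}\big]-o_K(1).\tag{C.3}$$
This proves the first claim.

**Step 2: the posterior.** Fix $i$. Condition on the seed, the auxiliary variables and all $u_k$ with $k\ne i$. Let $\mathbb P_a$ be the law of the interaction when $u_i=a$. Let $\mathbb P_0$ be its law when the term of index $i$ is deleted from the parameters.

Write $\Lambda_t^a$ for the likelihood ratio of $\mathbb P_a$ to $\mathbb P_0$ on $\mathcal H_t$, and $\bar\Lambda_t=K^{-1}\sum_a\Lambda_t^a$. The posterior probability that $u_i=a$ is
$$Q_t(a)=\Lambda_t^a/(K\bar\Lambda_t).$$

The ratio $\Lambda^a_t$ changes only when $a\in O_t$. The two feedback means then differ by $\delta_t=\sigma f_{t,i,a}\langle X_t,x_i\rangle$. Under $\mathbb P_a$, the increment of $\log\Lambda_t^a$ has mean $(1+o_T(1))\delta_t^2/2$. Its two possible values differ by $(2+o_T(1))|\delta_t|$. By Hoeffding's lemma, with $\lambda=\eta/8$, the process
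$$(\Lambda_t^a)^\lambda\exp\big(-\lambda(1+\eta/4)(I_{i,a}(t)+D_{i,a}(t))\log K\big)$$
is a $\mathbb P_a$-supermartingale for large $T$. By Ville's inequality, it stays below $K^{\lambda\eta/8}$ with probability at least $1-K^{-\eta^2/64}$.

Under the uniform mixture of the $\mathbb P_a$, the process $1/\bar\Lambda_t$ is a martingale of mean one. Hence $\inf_t\bar\Lambda_t\ge K^{-\eta/16}$ with probability at least $1-K^{-\eta/16}$.

Note that $(1+\eta/4)(1-\eta/2)+\eta/8\le1-\eta/8$. Therefore, with probability $1-o_K(1)$, for all $t$,
$$I_{i,u_i}(t)\le1-\eta\ \text{ and }\ D_{i,u_i}(t)\le\eta/2\quad\Longrightarrow\quad Q_t(u_i)\le K^{-\eta/16}.\tag{C.4}$$

**Step 3: direct sampling.** Let $\tau_{i,a}$ be the first time $D_{i,a}$ reaches $\eta/4$. For large $T$, its value at that time is at most $\eta/2$. Define
$$\mathcal B_i=\{\tau_{i,u_i}\le T,\ I_{i,u_i}(\tau_{i,u_i})\le1-\eta\}.$$
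Under the conditioning of Step 2, each $\tau_{i,a}$ is a stopping time of the history. Conditioning at that time gives
$$\mathbb P\big(u_i=a,\ \tau_{i,a}\le T,\ Q_{\tau_{i,a}}(a)\le K^{-\eta/16}\big)\le K^{-\eta/16}\,\mathbb P(\tau_{i,a}\le T).$$
On every path,
$$\sum_{i,a}\mathbf 1\{\tau_{i,a}\le T\}\le\frac4\eta\sum_{i,a}D_{i,a}(T)\le\frac{4\bar f^2}\eta KdC.$$
Combining these two bounds with (C.4) and $n=KMd/m$,
$$\frac1n\sum_i\mathbb P(\mathcal B_i)\le o_K(1)+K^{-\eta/16}\,\frac{4\bar f^2m}{\eta M}\,\mathbb EC=o_K(1).$$

**Step 4: conclusion.** Suppose $I_{i,u_i}(t-1)\le1-\eta$ and $\mathcal B_i$ fails. Then $D_{i,u_i}(t-1)<\eta/4$, so the premise of (C.4) holds at time $t-1$. Also, by the definition of the posterior,
$$\mathbb P\big(a_t(i)=u_i,\ Q_{t-1}(u_i)\le K^{-\eta/16}\big)\le K^{-\eta/16}.$$
Uniformly in $t$, we obtain
$$\frac1n\sum_i\mathbb P\big(a_t(i)=u_i,\ I_{i,u_i}(t-1)\le1-\eta\big)=o_K(1).$$
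Substituting into (C.3) proves (C.2). ∎

All three constants $\kappa_\bullet$ are below 2. By the first claim of the lemma, we may therefore assume $\mathbb EC\le3$ in the rest of the proof of Theorem 4.4.

### C.3 Stochastic and oblivious regimes

Draw independent variables $\omega_i$ with density $\frac32\sqrt\omega$ on $(0,1)$. Put $\xi_i=\omega_i^{-1/2}\mathbf 1\{\omega_i\ge\eta\}$. We use $f_{t,i,a}=\xi_ie_t$, where $e_t\ge0$ is deterministic and bounded in terms of $\eta$. Define
$$\bar e=\frac1T\sum_te_t,\qquad\Psi_r=\frac{3e_r^2}{2T}\sum_{t>r}e_t.$$

**Lemma C.2.** *If $\mathbb EC\le3$, $\bar e\le2$ and $\max_r\Psi_r\le2$, then*
$$\frac{\bar R}{\mathsf R}\ge\frac32\bar e+\sum_r(1-\Psi_r)\,\mathbb EC_r-O(\eta)-o_K(1).$$

*Proof.* Let $\varphi$ equal one below $1-2\eta$ and zero above $1-\eta$, and be linear in between. Fix a block and an arm $a$. For $\lambda\in\mathbb R_+^N$, with all indices ranging over that block, put
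$$\alpha_i(\lambda)=\sum_k\lambda_kG_{ki},\qquad
F(\lambda)=\frac1M\sum_i\mathbf 1\{u_i=a\}\,\xi_i\,\varphi(\xi_i^2\alpha_i(\lambda)).$$

For fixed $\alpha\ge0$, the choice of density gives
$$\mathbb E[\xi_i\varphi(\xi_i^2\alpha)]\ge\frac32\int_\eta^1\mathbf 1\Big\{\omega\ge\frac\alpha{1-2\eta}\Big\}d\omega\ge\frac32\Big(1-\eta-\frac\alpha{1-2\eta}\Big).$$
By (C.1), for each fixed $\lambda$,
$$\mathbb EF(\lambda)\ge\frac32\Big(1-\eta-\frac{\|\lambda\|_1}{1-2\eta}\Big).$$

The learner chooses $\lambda$ adaptively, so we need a uniform version. Let $\mathcal Z=\sup_{\|\lambda\|_1\le1}(\mathbb EF(\lambda)-F(\lambda))$. The summands of $F$ are independent, and each map $\alpha\mapsto\xi_i\varphi(\xi_i^2\alpha)$ is $\eta^{-5/2}$-Lipschitz.

We use symmetrization and two standard facts about Rademacher sums (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.8 and 26.9). Coordinatewise $\ell$-Lipschitz maps multiply the expected supremum by at most $\ell$. The expected maximum over $k$ vectors of norm at most $r$ is at most $r\sqrt{2\log k}$. With independent signs $\epsilon_i$, these give
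$$\mathbb E\mathcal Z\le\frac{2\eta^{-5/2}}M\,\mathbb E\max_k\Big(\sum_{i:\,u_i=a}\epsilon_iG_{ki}\Big)_+
\le12\eta^{-5/2}\log K\sqrt{\frac{2\log(N+1)}M}=o_K(1).$$
Moreover, $\mathcal Z\ge\mathbb EF(0)-F(0)$ and $\operatorname{Var}F(0)\le1/(\eta M)$. Hence $\mathbb E\mathcal Z_+=o_K(1)$ as well. For all $\lambda\ge0$ simultaneously,
$$F(\lambda)\ge\frac32\Big(1-\eta-\frac{\|\lambda\|_1}{1-2\eta}\Big)-\mathcal Z_+,\tag{C.5}$$
since the right side is negative when $\|\lambda\|_1>1$.

In round $t$, apply (C.5) with
$$\lambda_k=\frac{\sigma^2}{2m\log K}\sum_{r<t}e_r^2\mathbf 1\{X_r=x_k,\,a\in O_r\}.$$
Then $I_{i,a}(t-1)=\xi_i^2\alpha_i(\lambda)$. The average of $\|\lambda\|_1$ over the $Kd/m$ block–arm pairs is $\sum_{r<t}e_r^2C_r$. Consequently,
$$\mathbb E\,\frac1n\sum_i\xi_i\mathbf 1\{I_{i,u_i}(t-1)\le1-\eta\}\ge\frac32\Big(1-\eta-\frac{\sum_{r<t}e_r^2\,\mathbb EC_r}{1-2\eta}\Big)-o_K(1).$$
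Multiply by $e_t/T$, sum over $t$, and use (C.2). ∎

**Stochastic case.** Take $e_t=(2/3)^{1/3}$. Every environment in the prior is stochastic, $\Psi_r\le1$, and $\frac32\bar e=\kappa_{\rm sto}$. Lemma C.2 with $\eta$ small proves the claim.

**Oblivious case.** Take $e_t=(4/9)^{1/3}(1+\eta-t/T)^{-1/3}$. For $T\ge1/\eta$, comparison with an integral gives
$$\frac1T\sum_{t>r}e_t\le\frac32\,(4/9)^{1/3}(1+\eta-r/T)^{2/3}.$$
Thus $\Psi_r\le1$. As $T\to\infty$,
$$\frac32\bar e\longrightarrow\kappa_{\rm obl}\big((1+\eta)^{2/3}-\eta^{2/3}\big).$$
Lemma C.2 with $\eta$ small again proves the claim.

### C.4 Adaptive regime

For each pair $(i,a)$, let
$$\zeta_t=(1-\eta-I_{i,a}(t-1))_+,\qquad y_t=1+\eta-t/T,\qquad f_{t,i,a}=(2\zeta_t/y_t)^{1/3}.$$
These amplitudes are predictable and at most $(2/\eta)^{1/3}$.

Consider $\Phi(\zeta,y)=\kappa_{\rm ada}\zeta^{1/3}y^{2/3}$. With $f=(2\zeta/y)^{1/3}$, we have $\partial_y\Phi=f$ and $f^2\partial_\zeta\Phi=1$. The increments of $\zeta_t$ and $y_t$ are $o_T(1)$. So, as long as $\zeta_t\ge\eta$,
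$$\Phi(\zeta_t,y_t)-\Phi(\zeta_{t+1},y_{t+1})\le(1+o_T(1))\big(f_{t,i,a}/T+v_{t,i,a}\big).$$
Sum until $\zeta_t<\eta$ or the horizon ends. The initial value of $\Phi$ is at least $\kappa_{\rm ada}(1-\eta)^{1/3}$, and the final value is $O(\eta^{1/3})$. On every path,
$$\sum_t\Big(\frac{f_{t,i,a}}T\mathbf 1\{I_{i,a}(t-1)\le1-\eta\}+v_{t,i,a}\Big)\ge\kappa_{\rm ada}-O(\eta^{1/3}).\tag{C.6}$$

Call a block *balanced* if $\sum_{i:\,u_i=a}G_{ki}\le(1+\eta)M$ for every arm $a$ and every context $x_k$ in it. By (C.1) and Chernoff's bound, a block is unbalanced with probability at most
$$NK\exp\big(-\eta^2M/(18\log K)\big)=o_K(1).$$
Summing over the contexts in balanced blocks gives $n^{-1}\sum_iv_{t,i,u_i}\le(1+\eta)C_t$. Apply (C.6) to these contexts with $a=u_i$ and substitute into (C.2):
$$\bar R/\mathsf R\ge\kappa_{\rm ada}-O(\eta^{1/3})-o_K(1).$$
This completes the proof of Theorem 4.4. ∎

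## Appendix D. Best-of-both-worlds consequences

### D.1 Proof of Theorem 4.5

Fix a small $s>0$ and put $\delta=\eta=s^2$. Use the stochastic prior of Appendix C.3 with the larger constant amplitude
$$e_t=(2/3)^{1/3}(1-s)^{-1/3}.$$
The assumed stochastic guarantee and Lemma C.1 give $\mathbb EC\le3$.

Here $\Psi_r=(1-r/T)/(1-s)$. Thus $1-\Psi_r$ is nonnegative for $r\ge sT$, and is always at least $-s/(1-s)$. For large $K$, Lemma C.2 yields
$$\kappa_{\rm sto}+s^2\ge\kappa_{\rm sto}(1-s)^{-1/3}-\frac s{1-s}\sum_{r\le sT}\mathbb EC_r-O(s^2).$$
Since $(1-s)^{-1/3}\ge1+s/3$,
$$\sum_{r\le sT}\mathbb EC_r\ge\kappa_{\rm sto}/3-O(s).$$

Now run this prior for $\lfloor sT\rfloor$ rounds. Then switch to an independent copy of the oblivious prior, tuned to the remaining horizon, and compare with the planted policy of that copy.

In the first period, the learner pays the cost just computed. Its loss regret there is at least $-O(s)\mathsf R$, by Step 1 of Lemma C.1 and $\mathbb E\xi_i\le3/2$.

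In the second period, the earlier history acts as an independent seed. Appendix C therefore gives average regret at least $(\kappa_{\rm obl}-O(s))\mathsf R$. Add the two periods and take $s$ small. ∎

### D.2 Proof of Proposition 4.6

We add a test-and-switch stage in the style of Bubeck and Slivkins (2012). Constants here may depend on everything except $T$. Let $H=h\sqrt{\log T}$ for a large constant $h$. The *lead* of a policy is its smallest cumulative gain advantage, over all contexts and competing arms.

Observe all arms until the first time $t_0\ge\log T$ at which some policy $\widehat\pi$ has estimated lead at least $4H\sqrt{t_0}$. From then on, play $\widehat\pi$ and observe each arm with probability $t_0/t$. Switch permanently to a fresh copy of Algorithm 1 if no policy is selected by time $\sqrt T$, or if the estimated lead later falls below $2Ht/\sqrt{t_0}$.

Before $t_0$, the estimation errors have bounded increments. Up to a time $t\ge t_0$, their increments are $O(t/t_0)$ and their total conditional variance is $O(t^2/t_0)$. By Freedman's inequality and a union bound, with probability at least $1-1/T$, all estimated advantages before the switch have error at most $H\sqrt t$ for $t\le t_0$ and at most $Ht/\sqrt{t_0}$ for $t\ge t_0$.

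On this event, the true lead of $\widehat\pi$ is nonnegative whenever the test passes. The expected regret before switching is therefore $O(\sqrt T\log T)$, including observation costs. After switching, the remaining environment is still oblivious. Theorem 4.1 applies to it, up to an additive constant for short remaining horizons.

On a stochastic instance with a positive gap, the same event implies $t_0=O(\log T)$. It also implies that the true lead grows by at least $3H/\sqrt{t_0}$ per round. The algorithm then plays optimally after $t_0$ and never switches. Its expected regret is $O(t_0\log T)=O(\log^2T)$. ∎
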